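# A short proof of the transient growth bounds for Nesterov's accelerated method

Claude

*Autonomous unpublished manuscript*

**Abstract—** On smooth strongly convex problems with condition number $\kappa$, Nesterov's accelerated method can amplify its initial error by a factor of order $\sqrt{\kappa}$, and by no more. Samuelson, Mohammadi, and Jovanović proved this using modal analysis, integral quadratic constraints, and an explicit solution of a linear matrix inequality. We give an elementary proof that uses no matrices. The lower bound comes from evaluating one trajectory at one iteration. For the upper bound, we view the iterates as the output of a stable first-order filter and bound its input by completing a square. The argument covers every $\kappa\ge 1$ and improves the upper bound from $\sqrt{5\kappa}$ to $\sqrt{\kappa}$.

**Index Terms—** Convex optimization, Lyapunov functions, Nesterov's accelerated method, Transient growth.

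## I. Introduction

Momentum is a standard way to speed up gradient methods for large-scale optimization [1], [2]. Its price is the loss of monotonicity [3]: the iterates may travel far from the minimizer before they converge. The size of this excursion matters whenever an algorithm has to be stopped early. Samuelson, Mohammadi, and Jovanović [4, Theorem 1] showed that, for Nesterov's method with two arbitrary initial points, the worst-case excursion is of order $\sqrt{\kappa}$.

In this paper, we prove their theorem, with better constants, directly from convexity and smoothness. The key observation is that $\sqrt{\kappa}=(1+\beta)/(1-\beta)$, where $\beta$ is the momentum parameter. The error is the output of a first-order filter with gain $1/(1-\beta)$, and we show that the input of this filter never exceeds $1+\beta$ times the initial error. Strong convexity plays no role in the upper bound beyond fixing $\beta$.

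Earlier proofs use tools from linear systems and robust control. In [4], the lower bound is imported from a modal analysis of quadratic problems [5]. The upper bound requires a solution of a linear matrix inequality (LMI), obtained from integral quadratic constraints (IQCs), whose entries are rational functions of $\sqrt\kappa$. The simplest earlier proof that we know is in the journal version [6, Theorem 4], which sharpens the constants but retains both the modal analysis and the LMI. Recent work on transient performance [7] also relies on IQCs.

The ingredients of our proof have precedents. The quadratic example and its initial condition come from [5], [6]. Our filter input is a rescaling of Nesterov's auxiliary sequence, and comparing the new iterate with a point between the old iterate and the minimizer is a standard device in convergence proofs [8], [9]. Closest to our Lemma 1 are the Lyapunov inequalities used to obtain convergence rates for constant momentum in [10, proof of Theorem 3] and [11, Lemma 3.10]. For time-varying momentum, [12], [13] deduce boundedness of the iterates from that of the auxiliary sequence. Our contribution is to show that these ideas yield the whole transient growth theorem in a few lines.

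Section II defines the problem and Section III states the theorem. Sections IV and V establish the lower and upper bounds, and Section VI concludes.

## II. Motivation and background

Let $f\colon\mathbb{R}^n\to\mathbb{R}$ be convex with an $L$-Lipschitz gradient, and let $x^\star$ be a minimizer. We use these assumptions through the textbook inequalities [1, Theorem 2.1.5]

$$0\;\le\; f(u)-f(v)-\nabla f(v)^T(u-v)\;\le\;\frac{L}{2}\,\|u-v\|^2,\qquad u,v\in\mathbb{R}^n, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Starting from arbitrary $x^0,x^1\in\mathbb{R}^n$, Nesterov's method generates

$$y^t=x^{t+1}+\beta\,(x^{t+1}-x^t),\qquad x^{t+2}=y^t-\alpha\nabla f(y^t). \tag{2}$$

For $0<m\le L$, we write $f\in\mathcal{F}_m^L$ if, in addition, $f(x)-\frac m2\|x\|^2$ is convex. The usual parameters for this class are

$$\alpha=\frac1L,\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa:=\frac Lm. \tag{3}$$

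Following [4], we measure transient growth by

$$J:=\sup\,\frac{\|x^t-x^\star\|}{R},\qquad R:=\sqrt{\|x^0-x^\star\|^2+\|x^1-x^\star\|^2}, \tag{4}$$

where the supremum is over all $f\in\mathcal{F}_m^L$, all iterations $t$, and all initial points with $R>0$. After a translation, we may assume throughout that $x^\star=0$ and $f(0)=0$. In particular, $f\ge0$ and $\nabla f(0)=0$.

## III. Main result

**Theorem 1:** For every $n\ge1$ and $\kappa\ge1$, method (2) with parameters (3) satisfies

$$\frac{\sqrt2\,(\sqrt\kappa-1)^2}{\mathrm{e}\,\sqrt\kappa}\;\le\;J\;\le\;\sqrt\kappa .$$

Since $(\sqrt\kappa-1)^2>\kappa-2\sqrt\kappa-1$, this implies the bounds of [4, Theorem 1],

$$\frac{\sqrt2\,(\kappa-2\sqrt\kappa-1)}{\mathrm{e}\,\sqrt\kappa}\;\le\;J\;\le\;\sqrt{5\kappa}.$$

It also recovers the lower bound of [6] and improves the upper bound $\sqrt{3\kappa+4\kappa/(\kappa-1)}$ given there. Our upper bound needs no restriction on $\kappa$. By comparison, the last step of the proof in [4] is stated only for $\kappa\ge4$, and the bound in [6] implies $J\le\sqrt{5\kappa}$ only for $\kappa\ge3$.

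The next two sections prove Theorem 1.

## IV. A lower bound: A single trajectory

The lower bound is zero for $\kappa=1$, so let $r:=\sqrt\kappa>1$ and $\rho:=1-1/r$. Take

$$f(x)=\frac m2\,\|x\|^2,\qquad x^0=-v,\qquad x^1=v,$$

where $v$ is a unit vector. Then $R=\sqrt2$, and (2) becomes

$$x^{t+2}=\Big(1-\frac1{r^2}\Big)\big((1+\beta)\,x^{t+1}-\beta\,x^t\big)=2\rho\,x^{t+1}-\rho^2x^t .$$

This recursion has the double characteristic root $\rho$, and its solution with the given initial points is

$$x^t=\rho^{t-1}\big(t+(t-1)\rho\big)\,v .$$

Choose $t=\lfloor r\rfloor$. Since $r-1<t\le r$, the two scalar factors satisfy

$$\rho^{t-1}\;\ge\;\rho^{r-1}=\Big(1+\frac1{r-1}\Big)^{-(r-1)}\;\ge\;\frac1{\mathrm e},$$

$$t+(t-1)\rho\;\ge\;(r-1)+(r-2)\rho=\frac{2(r-1)^2}{r}.$$

Multiplying these estimates and dividing by $R=\sqrt2$ proves the lower bound in Theorem 1.

## V. An upper bound: A first-order filter

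In terms of $d^t:=x^{t+1}-\beta x^t$, method (2) reads

$$x^{t+1}=\beta x^t+d^t, \tag{5a}$$

$$d^{t+1}=d^t-\alpha\nabla f(y^t),\qquad y^t=\beta x^{t+1}+d^t. \tag{5b}$$

Equation (5a) is a stable filter driven by $d^t$, so it suffices to bound $d^t$. The following Lyapunov function does this.

**Lemma 1:** Let $0<\alpha\le1/L$ and $0\le\beta<1$. Along the iterates of (2), the sequence

$$V^t:=\|d^t\|^2+2\alpha f(\beta x^{t+1}) \tag{6}$$

is nonincreasing.

*Proof:* See Appendix A. ∎

We evaluate $f$ at $\beta x^{t+1}$ because this point differs from $y^t$ by exactly $d^t$. Convexity then produces the cross term $\nabla f(y^t)^Td^t$, which cancels the one in $\|d^{t+1}\|^2$. Passing the resulting bound on $d^t$ through (5a) gives the next theorem.

**Theorem 2:** Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer $x^\star$. For $0<\alpha\le1/L$ and $0\le\beta<1$, the iterates of (2) satisfy

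$$\|x^t-x^\star\|\;\le\;\frac{\sqrt{1+2\beta^2}}{1-\beta}\,R\;\le\;\frac{1+\beta}{1-\beta}\,R,\qquad t\ge0. \tag{7}$$

*Proof:* See Appendix B. ∎

For parameters (3), we have $(1+\beta)/(1-\beta)=\sqrt\kappa$. Hence $J\le\sqrt\kappa$, and Theorem 1 is proved.

*Remark 1:* The first inequality in (7) gives the finer bound $J\le\frac12\sqrt{3\kappa-2\sqrt\kappa+3}$. As $\kappa\to\infty$, its ratio to the lower bound tends to $\mathrm e\sqrt{3/8}\approx1.66$. The corresponding ratios in [4] and [6] are about $4.3$ and $3.33$.

*Remark 2:* Nonsmooth problems are left to future work in [4], [6]. With one extra step, our argument bounds the transient growth of the accelerated proximal gradient method with parameters (3) by $2\sqrt\kappa-1$. This extension, which is not needed for Theorem 1, is proved in Appendix C.

## VI. Concluding remarks

The $\sqrt\kappa$ scaling of the transient growth of Nesterov's method follows from one explicit trajectory and one monotone quantity. The proof identifies the source of the growth as the gain $1/(1-\beta)$ of the momentum filter, and the upper bound holds without strong convexity. The argument does not determine the exact value of $J$. It would be interesting to know whether quadratic problems attain it.

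## Appendix

### A. Proof of Lemma 1

Let $g:=\nabla f(y^t)$. Then

$$f(\beta x^{t+2})\;\le\;f(x^{t+2})\;\le\;f(y^t)-\frac\alpha2\|g\|^2\;\le\;f(\beta x^{t+1})+g^Td^t-\frac\alpha2\|g\|^2 .$$

The first inequality holds because convexity and $f(0)=0\le f$ give $f(\beta x)\le\beta f(x)\le f(x)$. The second is the upper bound in (1), with $x^{t+2}-y^t=-\alpha g$ and $\alpha L\le1$. The third is the lower bound in (1), with $\beta x^{t+1}-y^t=-d^t$. By (5b),

$$2\alpha\,g^Td^t-\alpha^2\|g\|^2=\|d^t\|^2-\|d^{t+1}\|^2,$$

so multiplying the chain by $2\alpha$ gives $V^{t+1}\le V^t$. ∎

### B. Proof of Theorem 2

Let $c:=\sqrt{1+2\beta^2}$, so that $1\le c\le1+\beta$. Setting $v=0$ in (1) gives $0\le2\alpha f(u)\le\|u\|^2$. Lemma 1 and the Cauchy–Schwarz inequality therefore yield

$$\|d^t\|^2\;\le\;V^t\;\le\;V^0\;\le\;\|x^1-\beta x^0\|^2+\beta^2\|x^1\|^2\;\le\;(1+\beta^2)R^2+\beta^2R^2=c^2R^2 .$$

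By (5a), $\|x^{t+1}\|\le\beta\|x^t\|+cR$. Since $\|x^0\|\le R\le cR/(1-\beta)$, induction gives $\|x^t\|\le cR/(1-\beta)$ for all $t$. ∎

### C. Proof of Remark 2

Let $F:=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, closed, and convex. Here $x^\star$ denotes a minimizer of $F$, normalized so that $x^\star=0$ and $F(0)=0$. The proximal method replaces the second equation in (2) by $x^{t+2}=\mathrm{prox}_{\alpha h}(y^t-\alpha\nabla f(y^t))$. For $\alpha\le1/L$ and every $u$, the proximal gradient inequality [2, Theorem 10.16] gives

$$2\alpha F(x^{t+2})+\|x^{t+2}-u\|^2\;\le\;2\alpha F(u)+\|y^t-u\|^2. \tag{8}$$

Define $V^t$ by (6) with $F$ in place of $f$. Taking $u=\beta x^{t+1}$ in (8) and using $F(\beta x)\le F(x)$ shows that $V^{t+1}\le V^t$.

Since $V^0$ may be infinite, we bound $V^1$ instead. For $t=0$ and $u=0$, (8) gives $0\le2\alpha F(x^2)\le\|y^0\|^2-\|x^2\|^2$. Hence $\|x^2\|\le\|y^0\|\le(1+2\beta)R$, and

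$$V^1\;\le\;\|x^2-\beta x^1\|^2+\|y^0\|^2-\|x^2\|^2\;\le\;\big(\|y^0\|+\beta\|x^1\|\big)^2\;\le\;(1+3\beta)^2R^2 .$$

Together with $\|d^0\|\le(1+\beta)R$, this gives $\|d^t\|\le(1+3\beta)R$ for all $t$. The induction in Appendix B, with $c=1+3\beta$, yields $\|x^t\|\le(1+3\beta)R/(1-\beta)$. For parameters (3), the right-hand side equals $(2\sqrt\kappa-1)R$. ∎
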